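\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\MH}{\mathrm{(MH)}}
\newcommand{\B}{\mathrm{(B)}}

\begin{document}

\title{Error probabilities of stationary composite Markov chains\\ with Barker and Metropolis steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A composite Markov chain applies kernels with a common invariant distribution in a fixed order, or in a random order chosen independently of the state. Deterministic-scan samplers and time-sampled chains are examples. Suppose that some of the kernels are Metropolis--Hastings steps with holding probability at least $r>0$ at every state, and replace them by Barker steps. We prove that, in stationarity, if an ergodic average has error above $s$ with probability $\delta$ before the replacement, then afterwards it has error above $2s$ with probability at most $23\,\delta^{1/\kappa}$, where $\kappa=1+1/r$. The same holds in the opposite direction, and the exponent is optimal. The bound is valid for every sample size and any number of kernels, and needs no variance or mixing assumption. With no condition on holding probabilities, Barker steps can replace $\frac12$-lazy Metropolis steps with $\kappa=3$. These results come from a H\"older-type inequality between the two path laws, which also compares exponential moments and moments of annealed importance sampling weights.
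\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X_n)_{n\ge0}$ be a stationary Markov chain on a Polish space $\X$, with kernel $P$ and invariant distribution $\pi$. The integral $I=\pi f$ is estimated by $\hat I_n=\frac1n\sum_{k=0}^{n-1}f(X_k)$. Competing kernels are usually ranked by the asymptotic variance in the central limit theorem (CLT)
\begin{equation}\label{eq:CLT}
\sqrt n\,(\hat I_n-I)\;\Rightarrow\;\mathcal N(0,\sigma^2_{f,P}).
\end{equation}
For a proposal kernel $Q$ with density $q$, let $P^{\MH}$ and $P^{\B}$ be the kernels given by the Metropolis--Hastings \cite{Hastings} and Barker \cite{Barker} acceptance probabilities
\[
\alpha^{\MH}(x,y)=\min\Big\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\Big\},\qquad
\alpha^{\B}(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)+\pi(y)q(y,x)} .
\]
Write $P^{\MH}_\varepsilon=\varepsilon\,\Id+(1-\varepsilon)P^{\MH}$. {\L}atuszy\'nski and Roberts combined their variance formula for time-sampled chains with the Peskun ordering \cite{Peskun,Tierney} to obtain the following.

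\begin{theorem}[\cite{LR}]\label{thm:LR}
If $P^{\MH}$ is ergodic, $f\in L^2(\pi)$, and $\lim_n n\Var(\hat I_n)<\infty$ under $P^{\MH}$, then
\[
\sigma^2_{f,P^{\MH}}\;\le\;\sigma^2_{f,P^{\B}}\;\le\;\sigma^2_{f,P^{\MH}_{1/2}}\;=\;2\sigma^2_{f,P^{\MH}}+\Var_\pi f .
\]
\end{theorem}

This theorem supports the use of Barker's rule for intractable likelihoods, where it can be implemented by a Bernoulli factory \cite{GLR}. It leaves two questions open. First, a user needs the probability of a large error in a run of given length, and the asymptotic variance does not control it. Second, a Barker step is usually one of several updates in a larger algorithm. Given $\pi$-invariant kernels $P_1,\dots,P_d$ and a distribution $\mu$ on finite words $w$ in the letters $1,\dots,d$, we call
\begin{equation}\label{eq:composite}
P_\mu\;:=\;\sum_w\mu(w)\,P_{w_1}P_{w_2}\cdots P_{w_{|w|}}
\end{equation}
a \emph{composite} kernel. The case $d=1$ is time sampling, and deterministic, random and random-permutation scans are also of this form. In general $P_\mu$ is not reversible, so the Peskun ordering does not apply to it.

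We answer both questions. Suppose that some of the $P_i$ are Metropolis--Hastings kernels with $P_i(x,\{x\})\ge r>0$ for all $x$, and replace these by Barker kernels with the same proposals. Put $\kappa=1+1/r$. We show that the two stationary composite chains satisfy
\begin{align}
\P^{\B}\big(|\hat I_n-I|>s'\big)&\;\le\;16\sqrt{\frac{s'}{s'-s}}\;\;\P^{\MH}\big(|\hat I_n-I|>s\big)^{1/\kappa},&&0\le s<s',\label{eq:introtail}\\
\E^{\B}e^{\lambda(\hat I_n-I)}&\;\le\;\big(\E^{\MH}e^{\kappa\lambda(\hat I_n-I)}\big)^{1/\kappa},&&\lambda\in\mathbb R,\label{eq:intromgf}
\end{align}
for all $n$ and all integrable $f$. Both inequalities also hold with the two algorithms interchanged, and $\kappa$ is optimal in both directions. If $P^{\MH}_{1/2}$ is used in place of $P^{\MH}$ on the right, then \eqref{eq:introtail} and \eqref{eq:intromgf} hold with $\kappa=3$ for arbitrary targets and proposals. To interpret the exponent, note that for independent samples the right side of \eqref{eq:intromgf} is the moment generating function of the error of an average of $n/\kappa$ draws.

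Earlier comparisons beyond the reversible case concern variances and rates of convergence. Maire, Douc and Olsson \cite{MDO} order the asymptotic variances of chains that alternate between two reversible kernels, and Andrieu and Livingstone \cite{AL} treat kernels that are reversible up to an involution. Metropolis-within-Gibbs samplers are compared with Gibbs samplers in \cite{QJW} for random scans and in \cite{GRW} for deterministic scans with two blocks. For more blocks, \cite{KJQ} compares spectral gaps with constants polynomial in the number of blocks. Long-time large deviation rates of homogeneous Markov processes are ordered in \cite{RS}. Finite-sample tail bounds such as those of \cite{Paulin} pass through a spectral gap or a mixing time. We know of no earlier inequality like \eqref{eq:introtail}, which bounds the error probability of one chain by that of the other, even for a single reversible kernel.

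The proof uses two known ideas. We differentiate a norm whose exponent moves with a parameter, as Gross did for hypercontractivity \cite{Gross}. We also split the entropy of a path law symmetrically in time, as is done for Schr\"odinger bridges \cite{CGP}. Here the parameter changes the acceptance rule, and sharp two-point inequalities show that the entropy term absorbs this change. Section~\ref{sec:composite} develops the general theory and shows that the condition $r>0$ cannot be dropped. Section~\ref{sec:Barker} applies it to Barker's algorithm. The examples in Section~\ref{sec:examples} establish optimality.

\section{Composite Markov chains}\label{sec:composite}

We parametrize acceptance rules as in \cite{Hastings}. For a proposal kernel $Q$, define a symmetric probability measure $m$ and a function $\beta:\X^2\to[0,1]$ by
\[
m(dx,dy)=\tfrac12\big[\pi(dx)Q(x,dy)+\pi(dy)Q(y,dx)\big],\qquad \pi(dy)Q(y,dx)=2\beta(x,y)\,m(dx,dy).
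\]
Choose a version with $\beta(x,y)+\beta(y,x)=1$. When densities exist, $\beta=\alpha^{\B}$. When $Q$ is $\pi$-reversible we take $\beta\equiv\frac12$. For a symmetric measurable $\rho:\X^2\to(-1,1)$ with $(1-\rho)\beta\le1$, let $P_{Q,\rho}$ be the $\pi$-reversible kernel that proposes from $Q$ and accepts with probability $(1-\rho)\beta$. Equivalently,
\begin{equation}\label{eq:mixture}
P_{Q,\rho}(x,\cdot)=\int Q(x,dy)\,T_{xy}(x,\cdot),
\end{equation}
where $T_{xy}=T_{yx}$ is the kernel on $\{x,y\}$ given by
\[
T_{xy}=\rho(x,y)\,\Id+(1-\rho(x,y))\,\nu_{xy},\qquad \nu_{xy}=\beta(y,x)\delta_x+\beta(x,y)\delta_y .
\]
The asymptotic variance of this two-point chain, relative to independent sampling, is
\[
v(\rho):=\frac{1+\rho}{1-\rho}.
\]

\begin{definition}\label{def:sub}
Let $\kappa>1$ and let $P,P'$ be $\pi$-invariant kernels. We call $P'$ a \emph{$\kappa$-substitute} for $P$ if $P'=P$, or if $P=P_{Q,\rho}$, $P'=P_{Q,\rho'}$ and one of the following holds:
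\begin{itemize}
\item[(i)] $Q$ is $\pi$-reversible and $\kappa^{-1}v(\rho)\le v(\rho')\le\kappa\, v(\rho)$;
\item[(ii)] $0\le\rho'\le\rho$ and $v(\rho)\le\kappa\, v(\rho')$.
\end{itemize}
Kernels that agree at $\pi$-almost every starting point are identified.
\end{definition}

In case (i), $v(\rho)$ is the odds of rejection, and the relation is symmetric. Proposition~\ref{prop:peskun} gives a simple sufficient condition for it. A kernel that is left unchanged need not be reversible.

To cover annealing, we let the invariant distribution vary from step to step. Let $\pi_1,\dots,\pi_n$ be mutually absolutely continuous probability measures, and let $P_k,P_k'$ be $\pi_k$-invariant. Under $\P$ we take $X_0\sim\pi_1$ and $X_k\sim P_k(X_{k-1},\cdot)$. The law $\P'$ is defined in the same way from the kernels $P'_k$. Put
\[
\ell_k=\frac{d\pi_{k+1}}{d\pi_k}\in(0,\infty),\qquad W=\prod_{k=1}^{n-1}\ell_k(X_k).
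\]
In the \emph{stationary case} all $\pi_k$ equal $\pi$ and $W=1$.

\begin{theorem}\label{thm:main}
Suppose that $P'_k$ is a $\kappa$-substitute for $P_k$ with respect to $\pi_k$, for $k=1,\dots,n$. Let $F=\prod_{k=0}^nF_k(X_k)$ with measurable $F_k:\X\to[0,\infty)$. Let $g$ and $\bar g$ be probability densities with respect to $\pi_1$ and $\pi_n$, respectively, and put $G=g(X_0)\bar g(X_n)$. Then
\begin{equation}\label{eq:main}
\E'\Big[W^{1/2}\,G^{(1-1/\kappa)/2}\,F^{1/\kappa}\Big]\;\le\;\Big(\E\big[W^{1/2}F\big]\Big)^{1/\kappa}.
\end{equation}
\end{theorem}

\begin{remark}
In the stationary case with $\P'=\P$, \eqref{eq:main} is H\"older's inequality. The theorem says that it survives the change of path law with constant one, although $\P$ and $\P'$ typically become mutually singular as $n\to\infty$.
\end{remark}

The proof needs two lemmas. For a $\pi$-invariant kernel $P$ with adjoint $P^*$ in $L^2(\pi)$, and bounded $\varphi,\psi\ge0$, define
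\[
J(P;\varphi,\psi)=\big\langle\varphi,\;P(\psi\log\psi)-P\psi\log P\psi\big\rangle_\pi+\big\langle\psi,\;P^*(\varphi\log\varphi)-P^*\varphi\log P^*\varphi\big\rangle_\pi ,
\]
where $0\log0=0$. Jensen's inequality gives $J\ge0$.

\begin{lemma}\label{lem:two}
Let $\nu$ be a probability measure on at most two points, let $T=\rho\,\Id+(1-\rho)\nu$, and let $\varphi,\psi\ge0$.
\begin{itemize}
\item[(i)] If $\nu$ is uniform and $|\rho|<1$, then $J(T;\varphi,\psi)\ge(1-\rho^2)\,|\Cov_\nu(\varphi,\psi)|$.
\item[(ii)] If $0\le\rho<1$, then $J(T;\varphi,\psi)\ge-(1-\rho^2)\,\Cov_\nu(\varphi,\psi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both sides are continuous and positively homogeneous of degree one in each of $\varphi$ and $\psi$. We may therefore take $\varphi=1+a$ and $\psi=1+b$, where $a,b>-1$ and $\nu a=\nu b=0$. Then $T\varphi=1+\rho a$, $T\psi=1+\rho b$ and $\Cov_\nu(\varphi,\psi)=\nu(ab)$. Let $H(u)=(1+u)\log(1+u)-u$. Since $T$ is self-adjoint and $\nu[(1+\rho a)b-(1+a)\rho b]=0$, we have $J(T;\varphi,\psi)=\nu(L)$, where
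\begin{equation}\label{eq:L}
L=(1+\rho a)H(b)-(1+a)H(\rho b)+(1+\rho b)H(a)-(1+b)H(\rho a).
\end{equation}

(i) Here $(a,b)=\pm(a_0,b_0)$ with equal probabilities, where $|a_0|,|b_0|<1$. Substituting $H(u)=\sum_{j\ge2}(-u)^j/(j(j-1))$ in \eqref{eq:L} gives
\begin{align*}
\nu(L)={}&\frac{1-\rho^2}{2}(a_0^2+b_0^2)\\
&+\sum_{j\ge2}\frac1{2(2j-1)}\Big[\frac{1-\rho^{2j}}{j}\big(a_0^{2j}+b_0^{2j}\big)-\frac{\rho(1-\rho^{2j-2})}{j-1}\big(a_0b_0^{2j-1}+b_0a_0^{2j-1}\big)\Big].
\end{align*}
The first term is at least $(1-\rho^2)|a_0b_0|$. Each bracket is nonnegative, because
\[
|a_0||b_0|^{2j-1}+|b_0||a_0|^{2j-1}\le a_0^{2j}+b_0^{2j}
\qquad\text{and}\qquad
\frac{|\rho|(1-\rho^{2j-2})}{j-1}\le\frac{1-\rho^{2j}}{j}.
\]
For $|\rho|=e^{-\tau}$ the last inequality says that $\sinh(j\tau)/j$ increases with $j$.

(ii) For $u>-1$ put $e_0(u)=H(u)$, and for $0<\lambda<1$ put
\[
e_\lambda(u)=\frac{\lambda H(u)-H(\lambda u)}{\lambda(1-\lambda)}=\frac{\lambda(1+u)\log(1+u)-(1+\lambda u)\log(1+\lambda u)}{\lambda(1-\lambda)} .
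\]
Then $e_\lambda(0)=0$ and $e_\lambda'(u)=u/\Lambda$, where $\Lambda$ is the logarithmic mean of $1+u$ and $1+\lambda u$. This mean is at most the arithmetic mean $1+cu$, with $c=(1+\lambda)/2$. Integrating from $0$ gives $e_\lambda(u)\ge c^{-2}(cu-\log(1+cu))$ for either sign of $u$. Hence, with $z=(1+cu)(1+cw)$,
\begin{equation}\label{eq:young}
e_\lambda(u)+e_\lambda(w)+uw\;\ge\;c^{-2}(z-1-\log z)\;\ge\;0,\qquad u,w>-1,\quad 0\le\lambda<1.
\end{equation}
Rearranging \eqref{eq:L} yields the pointwise identity
\[
L+(1-\rho^2)ab=(1-\rho)\big[e_0(a)+e_0(b)+ab\big]+\rho(1-\rho)\big[(1+a)e_\rho(b)+(1+b)e_\rho(a)+ab\big].
\]
The first bracket is nonnegative by \eqref{eq:young}, which settles the case $\rho=0$. For $\rho>0$ write $\tilde u=-u/(1+u)>-1$. Direct substitution shows that $e_\rho(u)=(1+u)e_{1-\rho}(\tilde u)$. The second bracket therefore equals
\[
(1+a)(1+b)\big[e_{1-\rho}(\tilde a)+e_{1-\rho}(\tilde b)+\tilde a\tilde b\big],
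\]
which is also nonnegative by \eqref{eq:young}. It remains to integrate with respect to $\nu$.
\end{proof}

Next we join a kernel $P$ to a $\kappa$-substitute $P'$ by a path $P^\theta$, $\theta\in[1/\kappa,1]$, with $P^1=P$ and $P^{1/\kappa}=P'$. If $P'=P$, the path is constant. Otherwise let $P^\theta=P_{Q,\rho_\theta}$, where
\[
v(\rho_\theta)=\theta^{c}\,v(\rho),\qquad c(x,y)=\frac{\log v(\rho(x,y))-\log v(\rho'(x,y))}{\log\kappa}.
\]
We have $|c|\le1$ in case (i) of Definition~\ref{def:sub}, and $0\le c\le1$ in case (ii). The function $\rho_\theta$ lies between $\rho$ and $\rho'$ and satisfies
\begin{equation}\label{eq:ode}
\theta\,\partial_\theta\rho_\theta=\tfrac12\,c\,(1-\rho_\theta^2).
\end{equation}
Its first two derivatives in $\theta$ are bounded uniformly in $(x,y)$. Thus $P^\theta$ is continuously differentiable as an operator on bounded functions.

\begin{lemma}\label{lem:step}
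For bounded $\varphi,\psi\ge0$ we have
$\;\big\langle\varphi,(\theta\,\partial_\theta P^\theta)\psi\big\rangle_\pi\ge-\frac12J(P^\theta;\varphi,\psi)$.
\end{lemma}

\begin{proof}
For a constant path this is the inequality $J\ge0$. Otherwise let $T_{xy}$ be the two-point kernels of $P^\theta$. For any bounded measurable family of functions $h_{xy}=h_{yx}$, the symmetry of $m$ gives
\begin{equation}\label{eq:symm}
\int\pi(dx)Q(x,dy)\,h_{xy}(x)=\int m(dx,dy)\,\nu_{xy}(h_{xy}).
\end{equation}
Taking $h_{xy}=\varphi\,T_{xy}\psi$ we get
\[
\langle\varphi,P^\theta\psi\rangle_\pi=\int m(dx,dy)\big[\nu_{xy}(\varphi)\,\nu_{xy}(\psi)+\rho_\theta\Cov_{\nu_{xy}}(\varphi,\psi)\big].
\]
By \eqref{eq:ode} and the case of Lemma~\ref{lem:two} that matches Definition~\ref{def:sub},
\[
\big\langle\varphi,(\theta\,\partial_\theta P^\theta)\psi\big\rangle_\pi
=\frac12\int c\,(1-\rho_\theta^2)\Cov_{\nu_{xy}}(\varphi,\psi)\,dm
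\;\ge\;-\frac12\int J(T_{xy};\varphi,\psi)\,dm .
\]
Finally, \eqref{eq:mixture} and the convexity of $u\log u$ give
\[
\big[P^\theta(\psi\log\psi)-P^\theta\psi\log P^\theta\psi\big](x)\ge\int Q(x,dy)\big[T_{xy}(\psi\log\psi)-T_{xy}\psi\log T_{xy}\psi\big](x).
\]
Integrate against $\varphi\,d\pi$, apply \eqref{eq:symm}, and add the same inequality with $\varphi$ and $\psi$ interchanged. As $P^\theta$ is reversible, the result is $J(P^\theta;\varphi,\psi)\ge\int J(T_{xy};\varphi,\psi)\,dm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By monotone convergence we may assume that, on the set $\{F_k>0\}$, the function $\log F_k$ is bounded, as is $\log g$ if $k=0$, $\log\ell_k$ if $0<k<n$, and $\log\bar g$ if $k=n$. For $\theta\in[1/\kappa,1]$ let $\P^\theta$ be the path law built from the kernels $P_k^\theta$. Define
\[
D_0=F_0^\theta g^{(1-\theta)/2},\qquad D_k=F_k^\theta\ell_k^{1/2}\quad(0<k<n),\qquad D_n=F_n^\theta\bar g^{(1-\theta)/2},
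\]
and
\[
D=\prod_{k=0}^nD_k(X_k)=W^{1/2}G^{(1-\theta)/2}F^\theta,\qquad Z(\theta)=\E^\theta D .
\]
The function $Z$ is continuously differentiable, and \eqref{eq:main} reads $Z(1/\kappa)^\kappa\le Z(1)$. We will show that
\begin{equation}\label{eq:diff}
\theta Z'(\theta)\ge Z(\theta)\log Z(\theta)\qquad\text{whenever }Z(\theta)>0 .
\end{equation}
This makes $Z(\theta)^{1/\theta}$ nondecreasing wherever it is positive. If $Z(1/\kappa)>0$, it follows by continuity that $Z$ stays positive and that $Z(1/\kappa)^\kappa\le Z(1)$. If $Z(1/\kappa)=0$ there is nothing to prove.

Fix $\theta$ with $Z=Z(\theta)>0$, and write $K_k=P_k^\theta$. Let $K_k^*$ be its adjoint in $L^2(\pi_k)$, and set $\ell_n=1$, $\pi_{n+1}=\pi_n$. Define bounded nonnegative functions by
\begin{equation}\label{eq:rec}
\psi_n=D_n,\quad\psi_{k-1}=D_{k-1}K_k\psi_k,\qquad\qquad
\varphi_0=D_0,\quad\varphi_k=\ell_k^{-1}D_k\,K_k^*\varphi_{k-1}.
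\end{equation}
By induction,
\[
\E^\theta\Big[\prod_{j\ge k}D_j(X_j)\,\Big|\,X_k\Big]=\psi_k(X_k),\qquad
\E^\theta\Big[\prod_{j\le k}D_j(X_j);\,X_k\in dx\Big]=\varphi_k(x)\,\pi_{k+1}(dx).
\]
Let $\tilde\P$ have density $D/Z$ with respect to $\P^\theta$. Under $\tilde\P$ the pair $(X_{k-1},X_k)$ has law $Z^{-1}\varphi_{k-1}(x)\pi_k(dx)K_k(x,dy)\psi_k(y)$. Hence $J_k:=J(K_k;\varphi_{k-1},\psi_k)$, computed with respect to $\pi_k$, satisfies
\[
\frac{J_k}{Z}=\tilde\E\bigg[\log\frac{\psi_k(X_k)}{K_k\psi_k(X_{k-1})}+\log\frac{\varphi_{k-1}(X_{k-1})}{K_k^*\varphi_{k-1}(X_k)}\bigg].
\]
The logarithms of all four functions are $\tilde\P$-integrable. Indeed, the densities of $X_{k-1}$ and $X_k$ with respect to $\pi_k$ are $Z^{-1}\varphi_{k-1}K_k\psi_k$ and $Z^{-1}\psi_kK_k^*\varphi_{k-1}$, and $u\log u$ is bounded on bounded sets. By \eqref{eq:rec} the sum over $k$ telescopes:
\[
\frac1Z\sum_{k=1}^nJ_k=\tilde\E\big[2\log D-\log W-\log\psi_0(X_0)-\log\varphi_n(X_n)\big].
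\]
Under $\tilde\P$, the density of $X_0$ with respect to $\pi_1$ is $\psi_0/Z$, and that of $X_n$ with respect to $\pi_n$ is $\varphi_n/Z$. Relative entropy is nonnegative, so
\[
\tilde\E\log\psi_0(X_0)\ge\log Z+\tilde\E\log g(X_0),\qquad \tilde\E\log\varphi_n(X_n)\ge\log Z+\tilde\E\log\bar g(X_n).
\]
On $\{F>0\}$ we have $\theta\,\partial_\theta\log D=\log D-\frac12\log(WG)$. Therefore
\begin{equation}\label{eq:entropy}
\frac1{2Z}\sum_{k=1}^nJ_k\;\le\;\tilde\E\big[\theta\,\partial_\theta\log D\big]-\log Z .
\end{equation}
The product rule, Lemma~\ref{lem:step} and \eqref{eq:entropy} now give
\[
\frac{\theta Z'}{Z}=\tilde\E\big[\theta\,\partial_\theta\log D\big]+\frac1Z\sum_{k=1}^n\big\langle\varphi_{k-1},(\theta\,\partial_\theta P_k^\theta)\psi_k\big\rangle_{\pi_k}\;\ge\;\log Z,
\]
which is \eqref{eq:diff}.
\end{proof}

Several comparisons follow at once by taking $g=\bar g=1$.

\begin{corollary}\label{cor:mgf}
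In the stationary case of Theorem~\ref{thm:main}, let $S=\sum_{k=0}^nf_k(X_k)$ with measurable $f_k:\X\to\mathbb R$. Then
\begin{itemize}
\item[(i)] $\E'e^{\lambda S}\le(\E e^{\kappa\lambda S})^{1/\kappa}$ for all $\lambda\in\mathbb R$;
\item[(ii)] $\P'(X_k\in A_k\text{ for all }k)\le\P(X_k\in A_k\text{ for all }k)^{1/\kappa}$ for all measurable $A_0,\dots,A_n$;
\item[(iii)] $\Var'(S)\le\kappa\Var(S)$ if all $f_k\in L^2(\pi)$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $F_k=e^{\kappa\lambda f_k}$ for (i) and $F_k=\I_{A_k}$ for (ii). For bounded $f_k$, (iii) follows by expanding the logarithm of (i) to second order at $\lambda=0$, since $\E'S=\E S$. The general case follows by approximation in $L^2(\pi)$.
\end{proof}

When the $\pi_k$ vary, $W$ is the annealed importance sampling weight of \cite{Neal}, divided by its mean. Taking $F=W^{\kappa\lambda}$ gives the next result, which holds however far the chain is from equilibrium along the way.

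\begin{corollary}\label{cor:AIS}
Under the assumptions of Theorem~\ref{thm:main}, for every $\lambda\in\mathbb R$,
\[
\E'\,W^{1/2+\lambda}\le\big(\E\,W^{1/2+\kappa\lambda}\big)^{1/\kappa}.
\]
In particular, $1+\Var'(W)\le(\E\,W^{(1+3\kappa)/2})^{1/\kappa}$.
\end{corollary}

Corollary~\ref{cor:mgf}(i) transfers Chernoff bounds, but these can be far from the true tail probabilities, and they are vacuous for heavy-tailed $f_k$. The density factor $G$ in Theorem~\ref{thm:main} lets us compare the probabilities themselves.

\begin{theorem}\label{thm:tail}
In the stationary case, suppose that $P'_k$ is a $\kappa$-substitute for $P_k$ for $k=1,\dots,n$. Let $f_0,\dots,f_n:\X\to\mathbb R$ be measurable, and let $\mathcal K\subseteq\{0,\dots,n\}$ be nonempty. Put $S_k=\sum_{j=0}^kf_j(X_j)$ and $M=\max_{k\in\mathcal K}|S_k|$. Then for all $0\le s<s'$,
\begin{equation}\label{eq:tail}
\P'(M>s')\;\le\;16\sqrt{\frac{s'}{s'-s}}\;\;\P(M>s)^{1/\kappa}.
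\end{equation}
\end{theorem}

\begin{proof}
We record the partial sums in the state, using steps that preserve an extended invariant measure. By scaling we may assume $s'=1$. Let $\mathbb T=\mathbb R/\mathbb Z$, and write $\|u\|$ for the distance from $u$ to $\mathbb Z$. Fix $\eta\in(0,\frac14)$ and define
\[
A=\{u\in\mathbb T:\|u\|\le\eta(1-s)/2\},\qquad B=\{u\in\mathbb T:\|u\|>\eta(1+s)/2\}.
\]
The arc $A$ has length $|A|=\eta(1-s)$. Give $\X\times\mathbb T\times\{0,1\}$ the product of $\pi$ and two uniform distributions. Starting from this measure, update the state $(x,u,\xi)$ as follows for $k=0,\dots,n$.
\begin{enumerate}
\item If $k\ge1$, move $x$ by $P_k$, or by $P_k'$ in the second chain.
\item Add $\eta f_k(x)$ to $u$.
\item If $k\in\mathcal K$ and $u\in B$, replace $\xi$ by a fresh fair bit.
\end{enumerate}
Each step preserves the product measure. Steps 2 and 3 are the same in both chains. In step 1 the second kernel is still a $\kappa$-substitute for the first, with a proposal that leaves $(u,\xi)$ fixed. So Theorem~\ref{thm:main} applies to the extended chains.

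Let $U$ be the initial value of $u$, which is independent of $(X_k)$, and consider the event
\[
E=\{U\in A\text{ and }U+\eta S_k\in B\text{ for some }k\in\mathcal K\}.
\]
Let $F$ be the indicator that initially $u\in A$ and $\xi=0$, and that finally $\xi=1$. Then $\E F=\P(E)/4$ and $\E'F=\P'(E)/4$. Take $g=2|A|^{-1}\I\{u\in A,\xi=0\}$ and $\bar g=2\,\I\{\xi=1\}$. With $\gamma=(1-1/\kappa)/2$, inequality \eqref{eq:main} becomes
\[
\Big(\frac4{|A|}\Big)^{\gamma}\,\frac{\P'(E)}4\le\Big(\frac{\P(E)}4\Big)^{1/\kappa},
\qquad\text{that is,}\qquad
\frac{\P'(E)}{|A|}\le\Big(\frac4{|A|}\Big)^{\gamma}\Big(\frac{\P(E)}{|A|}\Big)^{1/\kappa}.
\]
By the triangle inequality on $\mathbb T$,
\[
\{U\in A,\ \|\eta M\|>\eta\}\;\subseteq\;E\;\subseteq\;\{U\in A,\ M>s\}.
\]
Since $\gamma\le\frac12$, we conclude that
\begin{equation}\label{eq:eta}
\P'(\|\eta M\|>\eta)\le\frac{2}{\sqrt{\eta(1-s)}}\;\P(M>s)^{1/\kappa}.
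\end{equation}

Now average \eqref{eq:eta} over $\eta$ uniform on $(0,\frac14)$. The right side averages to $8(1-s)^{-1/2}\,\P(M>s)^{1/\kappa}$. If $M>1$ and $\|\eta M\|\le\eta$, then the integer nearest to $\eta M$ is not $0$. Hence $\eta M$ lies in $\bigcup_{j\ge1}[j-\frac14,j+\frac14]$. This set fills at most half of any interval $(0,y)$, as one sees by shifting it left by $\frac12$. So on $\{M>1\}$ at least half of the values of $\eta$ satisfy $\|\eta M\|>\eta$. The left side of \eqref{eq:eta} therefore averages to at least $\frac12\P'(M>1)$, and \eqref{eq:tail} follows.
\end{proof}

We return to the composite kernels \eqref{eq:composite}. Call a kernel ergodic if it is $\phi$-irreducible and aperiodic. For part (ii) below we use one outside result: for a stationary ergodic chain and $f\in L^1(\pi)$, tightness of $\sqrt n(\hat I_n-I)$ implies \eqref{eq:CLT} with some variance in $[0,\infty)$. This is Theorem 2.1 of \cite{BRZ}; the case $f\in L^2(\pi)$ is due to Chen \cite{Chen}.

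\begin{corollary}\label{cor:composite}
Let $P'_i$ be a $\kappa$-substitute for $P_i$ for $i=1,\dots,d$. Let $\P$ and $\P'$ be the laws of the stationary chains with composite kernels $P_\mu$ and $P'_\mu$, and let $f\in L^1(\pi)$.
\begin{itemize}
\item[(i)] The conclusions of Corollary~\ref{cor:mgf} and Theorem~\ref{thm:tail} hold for these chains. In particular, for all $n\ge1$ and $s>0$,
\[
\P'(|\hat I_n-I|>2s)\le23\;\P(|\hat I_n-I|>s)^{1/\kappa}.
\]
\item[(ii)] If $P'_\mu$ is ergodic and \eqref{eq:CLT} holds for $f$ and $P_\mu$, then it holds for $f$ and $P'_\mu$, with $\sigma^2_{f,P'_\mu}\le\kappa\,\sigma^2_{f,P_\mu}$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Draw the words for all iterations in advance and condition on them. Each chain is then a sequence of elementary steps observed at fixed times, so Theorems~\ref{thm:main} and~\ref{thm:tail} apply to it. Average over the words, using the concavity of $u\mapsto u^{1/\kappa}$. Corollary~\ref{cor:mgf} follows as before. The displayed bound uses $16\sqrt2<23$.

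(ii) By (i), $\sqrt n(\hat I_n-I)$ is tight under $\P'$, so the CLT holds. Let $\sigma$ and $\sigma'$ be the two limiting standard deviations and let $Y$ be standard normal. Letting $n\to\infty$ in \eqref{eq:tail} gives
\[
\Pr(\sigma'|Y|>z)\le16(1-t)^{-1/2}\Pr(\sigma|Y|>tz)^{1/\kappa},\qquad z>0,\quad 0<t<1 .
\]
As $z\to\infty$ this forces $\sigma'^2\le\kappa\sigma^2/t^2$. Now let $t\uparrow1$.
\end{proof}

\begin{remark}
Part (i) transfers any rate of convergence in probability, whether or not a CLT holds. Independent replication removes the power $1/\kappa$. Suppose $\P(|\hat I_n-I|>s)\le\delta$ and put $j=\lceil\kappa\rceil$. The median of $2j-1$ independent runs of the substituted chain has error above $2s$ only if at least $j$ runs do. This has probability at most $\binom{2j-1}{j}23^j\delta$.
\end{remark}

The substitution property can be checked from a two-sided Peskun inequality.

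\begin{proposition}\label{prop:peskun}
Let $P$ and $P'$ be $\pi$-reversible, and let $0<r<1<C$. Suppose that for $\pi$-almost every $x$ we have $P(x,\{x\})\ge r$ and
\[
C^{-1}P(x,A\setminus\{x\})\le P'(x,A\setminus\{x\})\le P(x,A\setminus\{x\})\qquad\text{for all measurable }A .
\]
Then each of $P$ and $P'$ is a $\kappa$-substitute for the other, with $\kappa=1+(C-1)/r$.
\end{proposition}

\begin{proof}
The kernel $Q=(P-r\,\Id)/(1-r)$ is Markov and $\pi$-reversible. Off the diagonal, $\pi(dx)P'(x,dy)$ has a symmetric density $h\in[1/C,1]$ with respect to $\pi(dx)P(x,dy)$. Set $h=1$ on the diagonal. Then $P$ accepts proposals from $Q$ with probability $1-r$, and $P'$ accepts them with probability $(1-r)h$. The ratio of the odds of rejection is
\[
\frac{1-(1-r)h}{(1-r)h}\cdot\frac{1-r}{r}=1+\frac{1/h-1}{r}\in[1,\kappa],
\]
so case (i) of Definition~\ref{def:sub} applies.
\end{proof}

The lower bound on the holding probability cannot be omitted.

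\begin{example}
Let $\pi$ be uniform on $\mathbb Z_N\times\{-1,1\}$ with $N\ge3$. Put $\omega=2\pi/N$ and $f(x,w)=\sqrt2\cos\omega x$, which has mean $0$ and variance $1$. Let $P$ be the deterministic involution $(x,w)\mapsto(x+w,-w)$ and let $P'=\frac12(\Id+P)$. These are the Metropolis and Barker kernels for the proposal $P$. They satisfy the Peskun inequalities of Proposition~\ref{prop:peskun} with $C=2$, but $P$ never holds.

Follow each kernel by the map $(x,w)\mapsto(x,-w)$. The first composite chain goes round the cycle at constant speed, so the partial sums of $f$ are bounded. The second acts on functions $e^{i\omega x}u(w)$ through the rank-one matrix
\[
\frac12\begin{pmatrix}e^{i\omega}&1\\1&e^{-i\omega}\end{pmatrix}.
\]
Its autocovariance at lag $k\ge1$ is therefore $\frac12(1+\cos\omega)\cos^{k-1}\omega$. Hence $\lim_nn\Var(\hat I_n)$ is $0$ for the first chain and $\sin^{-2}(\omega/2)$ for the second. No finite $\kappa$ works in Corollary~\ref{cor:mgf} or Theorem~\ref{thm:tail}. Since $N$ is arbitrary, adding a fixed multiple of $\Var_\pi f$, as in Theorem~\ref{thm:LR}, does not restore the variance bound.
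\end{example}

\section{Barker's algorithm}\label{sec:Barker}

In the notation of Section~\ref{sec:composite}, the two acceptance rules for a general proposal $Q$ are
\[
\alpha^{\B}=\beta,\qquad\alpha^{\MH}=\frac{\beta}{\max\{\beta,1-\beta\}} .
\]
No common dominating measure is needed, so updates of a single block of coordinates are included.

\begin{theorem}\label{thm:Barker}
Let $\pi$ and $Q$ be arbitrary.
\begin{itemize}
\item[(i)] $P^{\B}$ is a $3$-substitute for $P^{\MH}_{1/2}$.
\item[(ii)] If $P^{\MH}(x,\{x\})\ge r$ for $\pi$-almost every $x$, where $0<r<1$, then $P^{\B}$ and $P^{\MH}$ are $\kappa$-substitutes for each other with $\kappa=1+1/r$.
\end{itemize}
In particular, suppose that any number of Metropolis--Hastings kernels satisfying the condition in (ii) are replaced by Barker kernels in a stationary composite chain. Then \eqref{eq:introtail} and \eqref{eq:intromgf} hold in both directions for every $f\in L^1(\pi)$. If both composite kernels are ergodic, then \eqref{eq:CLT} holds for both or for neither, and when it holds,
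\begin{equation}\label{eq:var}
\frac{r}{1+r}\;\sigma^2_{f,P^{\MH}_\mu}\;\le\;\sigma^2_{f,P^{\B}_\mu}\;\le\;\frac{1+r}{r}\;\sigma^2_{f,P^{\MH}_\mu}.
\end{equation}
\end{theorem}

\begin{proof}
(i) We have $P^{\B}=P_{Q,0}$. The kernel $P^{\MH}_{1/2}$ accepts with probability $\alpha^{\MH}/2$, so it equals $P_{Q,\rho}$ with
\[
\rho=1-\frac1{2\max\{\beta,1-\beta\}}\in[0,\tfrac12].
\]
Thus $v(\rho)\le3=3v(0)$, and case (ii) of Definition~\ref{def:sub} applies.

(ii) As observed in \cite{LR}, $\frac12\alpha^{\MH}\le\alpha^{\B}\le\alpha^{\MH}$. Apply Proposition~\ref{prop:peskun} with $C=2$. The remaining claims follow from Corollary~\ref{cor:composite}.
\end{proof}

For annealed importance sampling, part (i) and Corollary~\ref{cor:AIS} give $\E^{\B}W^2\le(\E\,W^5)^{1/3}$, where the right side refers to $\frac12$-lazy Metropolis steps. This holds for arbitrary proposals and every schedule of mutually absolutely continuous targets.

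\begin{remark}
The condition in (ii) concerns a single update and says nothing about how fast the whole algorithm mixes. For example, consider a random walk update of one Euclidean block, with a symmetric increment $Y$ that is not identically zero. Suppose that the conditional log-densities of the block are $\lambda$-strongly concave. Then $\pi(x+y)\pi(x-y)\le e^{-\lambda|y|^2}\pi(x)^2$, so one of the increments $\pm y$ is accepted with probability at most $e^{-\lambda|y|^2/2}$. We may therefore take $r=\frac12\E\big(1-e^{-\lambda|Y|^2/2}\big)$.
\end{remark}

\section{Examples}\label{sec:examples}

We first show that the constants in Theorem~\ref{thm:Barker} cannot be reduced. We then show that the scan can decide which acceptance rule is better. All chains in this section are finite and ergodic.

\subsection{Optimality of the exponents}

Suppose that \eqref{eq:introtail} or \eqref{eq:intromgf} holds with some value of $\kappa$ for all $n$. The proofs of Corollaries~\ref{cor:mgf} and~\ref{cor:composite} show that the ratio of the asymptotic variances is then at most $\kappa$. It is therefore enough to compute such ratios. We use the fact that a centred eigenfunction $f$ with real eigenvalue $\lambda$ has asymptotic variance $v(\lambda)\Var_\pi f$.

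For part (ii), let $\pi$ be uniform on $\{-1,1\}$, let $f(x)=x$, and let $Q$ change the sign with probability $1-r$. The eigenvalues of $f$ under $P^{\MH}$ and $P^{\B}$ are $2r-1$ and $r$, and
\[
v(r)/v(2r-1)=1+1/r .
\]
If each step is followed by a deterministic change of sign, both eigenvalues change sign. Since $v(-\lambda)=1/v(\lambda)$, the ratio is inverted. Thus $\kappa=1+1/r$ is optimal in both directions for every $r\in(0,1)$.

For part (i), take $\X=\{0,1\}\times\{-1,1\}$ with independent coordinates $(x,w)$. Let $x=0$ have probability $p<\frac12$ and let $w$ be uniform. The proposal always flips $x$, and each accept--reject step is followed by a change of the sign of $w$ with probability $1-p$. The function $f(x,w)=w(\I\{x=0\}-p)$ has eigenvalue $0$ with Barker steps. With $\frac12$-lazy Metropolis steps its eigenvalue is $-(1-2p)^2/(2-2p)$. As $p\to0$, the ratio of the asymptotic variances tends to $v(0)/v(-\frac12)=3$.

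\subsection{Two deterministic scans}

Let $N\ge2$ and $\omega=\pi/N$. The target is uniform on the $2N$ points of the unit circle at angles $(j+\frac12)\omega$. For $j=0,\dots,N-1$, the proposal $Q_j$ reflects the state in the line at angle $j\omega$ with probability $\frac12$, and otherwise leaves it fixed. Theorem~\ref{thm:Barker}(ii) applies with $r=\frac12$ and $\kappa=3$. Take $f(x)=\sqrt2\,x_1$.

Let $O$ be the rotation by $\omega$. Update $j$ acts on linear functions by the matrix $O^jRO^{-j}$, where $R=\mathrm{diag}(1,\rho)$, with $\rho=0$ for Metropolis and $\rho=\frac12$ for Barker. If one iteration acts by the matrix $A$, the asymptotic variance is $2[(\Id-A)^{-1}]_{11}-1$.

In the short scan, an iteration consists of updates $0$ and $1$, so $A=RORO^{-1}$. Inverting the $2\times2$ matrix gives the asymptotic variance $v(\rho)(1+\cos^2\omega)/\sin^2\omega$.

In the long scan, an iteration runs through updates $0,\dots,N-1$ twice, so $A=(RO)^{2N}$. The eigenvalues of $RO$ solve $\lambda^2-(1+\rho)\lambda\cos\omega+\rho=0$. As $N\to\infty$, one of them tends to $\rho$. The other is $1-\frac12v(\rho)\omega^2+O(\omega^4)$, and its spectral projection tends to $\mathrm{diag}(1,0)$. The asymptotic variance is therefore $(1+o(1))\,2/(N\omega^2v(\rho))$.

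\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & Metropolis & Barker & ratio\\
\hline
short scan & $(1+\cos^2\omega)/\sin^2\omega$ & $3(1+\cos^2\omega)/\sin^2\omega$ & $3$\\
\hline
long scan, $N\to\infty$ & $\sim2/(N\omega^2)$ & $\sim2/(3N\omega^2)$ & $\to1/3$\\
\hline
\end{tabular}

\smallskip
{\footnotesize Table 1. Asymptotic variance of $f$ under the two scans.}
\end{center}

With the same target and the same family of proposals, Barker's rule is three times worse in one scan and asymptotically three times better in the other. These are the two extremes allowed by \eqref{eq:var}.

\begin{thebibliography}{99}

\bibitem{AL} Andrieu, C., Livingstone, S.: Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. Annals of Statistics \textbf{49}, 1958--1981 (2021)

\bibitem{Barker} Barker, A.: Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. Australian Journal of Physics \textbf{18}, 119--133 (1965)

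\bibitem{BRZ} Brown, A., Rosenthal, J.S., Zhou, Q.: Markov chain CLTs: resolving open problems. arXiv:2609.07819 (2026)

\bibitem{Chen} Chen, X.: Limit theorems for functionals of ergodic Markov chains with general state space. Memoirs of the American Mathematical Society \textbf{139}(664) (1999)

\bibitem{CGP} Chen, Y., Georgiou, T.T., Pavon, M.: On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint. Journal of Optimization Theory and Applications \textbf{169}, 671--691 (2016)

\bibitem{GRW} Gao, M., Roberts, G.O., Wang, A.Q.: Weak Poincar\'e inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692 (2026)

\bibitem{GLR} Gon\c{c}alves, F.B., {\L}atuszy\'nski, K., Roberts, G.O.: Barker's algorithm for Bayesian inference with intractable likelihoods. Brazilian Journal of Probability and Statistics \textbf{31}, 732--745 (2017)

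\bibitem{Gross} Gross, L.: Logarithmic Sobolev inequalities. American Journal of Mathematics \textbf{97}, 1061--1083 (1975)

\bibitem{Hastings} Hastings, W.K.: Monte Carlo sampling methods using Markov chains and their applications. Biometrika \textbf{57}, 97--109 (1970)

\bibitem{KJQ} Kwon, Y., Jones, G., Qin, Q.: Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229 (2026)

\bibitem{LR} {\L}atuszy\'nski, K., Roberts, G.O.: CLTs and asymptotic variance of time-sampled Markov chains. Methodology and Computing in Applied Probability \textbf{15}, 237--247 (2013)

\bibitem{MDO} Maire, F., Douc, R., Olsson, J.: Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. Annals of Statistics \textbf{42}, 1483--1510 (2014)

\bibitem{Neal} Neal, R.M.: Annealed importance sampling. Statistics and Computing \textbf{11}, 125--139 (2001)

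\bibitem{Paulin} Paulin, D.: Concentration inequalities for Markov chains by Marton couplings and spectral methods. Electronic Journal of Probability \textbf{20}(79) (2015)

\bibitem{Peskun} Peskun, P.H.: Optimum Monte-Carlo sampling using Markov chains. Biometrika \textbf{60}, 607--612 (1973)

\bibitem{QJW} Qin, Q., Ju, N., Wang, G.: Spectral gap bounds for reversible hybrid Gibbs chains. Annals of Statistics \textbf{53} (2025)

\bibitem{RS} Rey-Bellet, L., Spiliopoulos, K.: Improving the convergence of reversible samplers. Journal of Statistical Physics \textbf{164}, 472--494 (2016)

\bibitem{Tierney} Tierney, L.: A note on Metropolis--Hastings kernels for general state spaces. Annals of Applied Probability \textbf{8}, 1--9 (1998)

\end{thebibliography}

\end{document}
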